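\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{Global convergence of a feasible second order bundle method without assumptions on multipliers, step sizes or constraint regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fendl and Schichl proved that the accumulation points of their feasible second order bundle algorithm are stationary, provided that the computed multipliers are bounded, their differences vanish, and a step size threshold stays away from zero. We show that for the unchanged algorithm the second assumption is superfluous, the first follows from a constraint qualification, and the third cannot be dropped. With a new line search and one safeguard, none of the three is needed, and no constraint qualification takes their place. Every accumulation point then satisfies an asymptotic KKT condition that is strictly stronger than the Fritz John condition known for feasible bundle methods. A randomized version covers all locally Lipschitz functions. We also bound the number of iterations independently of the dimension.
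\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{P}
\min f(x)\quad\text{s.t.}\quad F(x)\le0,
\end{equation}
where $f,F:\R^n\to\R$ are locally Lipschitz continuous and a point $x_1$ with $F(x_1)<0$ is known. Finitely many constraints are covered by taking their maximum. An oracle supplies function values, one subgradient per point and, optionally, approximate Hessians.

\medskip\noindent\textbf{The second order bundle algorithm.}
Fendl and Schichl \cite{FS,FS2} carried the bundle-Newton method of Luk\v san and Vl\v cek \cite{LV} over to \eqref{P}. Their iterates are strictly feasible, and their search direction solves a convex quadratically constrained quadratic program (QCQP). Their main theorem \cite[Section~4.2]{FS} states that every accumulation point is a Karush--Kuhn--Tucker (KKT) point. It assumes that the iterates are bounded, that the matrices $W_k$ in the objective of the QCQP are bounded and uniformly positive definite, and that
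\begin{itemize}
\item[(H1)] the multipliers $\kappa_k$ of the constraint in the QCQPs are bounded,
\item[(H2)] $\kappa_{k+1}-\kappa_k\to0$ along the subsequence in question,
\item[(H3)] the thresholds $t_0^k$ that separate serious from short steps satisfy $\inf_kt_0^k>0$.
\end{itemize}
The bounds on $x_k$ and $W_k$ can be secured in advance. In contrast, (H1)--(H3) are statements about the run, supported in \cite{FS} by numerical observations.

\medskip\noindent\textbf{Other algorithms for nonsmooth optimization.}
The feasible first order bundle methods of Mifflin \cite{M77,M82} and Kiwiel \cite{Kiwiel} use an improvement function and converge to Fritz John points. Grimmer and Jia \cite{GJ}, building on \cite{Zhang,Davis}, gave complexity bounds for approximate Fritz John points and, under a constraint qualification, for approximate KKT points. As far as we know, the Fritz John condition is the best guarantee available for feasible bundle methods on general Lipschitz problems without a constraint qualification. It can be empty: if $F$ is replaced by $F^3$, every boundary point satisfies it.

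Sequential optimality conditions address this defect. Examples are the complementary approximate KKT (CAKKT) condition of Andreani, Mart\'inez and Svaiter \cite{AMS} for smooth problems, and the condition of Helou, Santos and Sim\~oes \cite{HSS} for Lipschitz problems. The latter is the closest relative of the condition used here. It is attained in \cite{HSS} by a penalty method, whose iterates need not be feasible. For smooth problems, feasible QCQP methods are studied in \cite{AST,WF}. Recent nonsmooth results concern higher order models without constraints \cite{GU}, known convex feasible sets \cite{BK}, and deterministic lower bounds \cite{DY}.

\medskip\noindent\textbf{Results.}
We improve the main theorem of \cite{FS} as follows.
\begin{enumerate}
\item For the unchanged algorithm, (H2) can be deleted, and (H1) matters only at points where the constraint qualification fails (Theorem~\ref{thm:orig}). Without (H3) the algorithm can fail on a linear program. Without (H1) it can converge to a spurious Fritz John point (Examples~\ref{ex:jam} and~\ref{ex:FJ}).
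\item We keep the QCQP, replace the line search, and add a safeguard against large multipliers. The resulting descent method uses no penalty function, barrier function, filter or improvement function. Our main result (Theorem~\ref{thm:main}) needs neither (H1)--(H3) nor a constraint qualification, and it shows that \emph{every} accumulation point satisfies an asymptotic KKT condition with complementarity. For semialgebraic problems this confines the limit of $f(x_k)$ to a finite set that depends only on $f$ and $F$.
\item The termination criterion $w_k\le\eps$ of \cite{FS} is reached in $O(\eps^{-5})$ iterations if the safeguard is not triggered and the matrices are uniformly positive definite. With the safeguard, an unscaled KKT error $O(\eps)$ is always reached in $e^{O(1/\eps)}$ iterations, and no algorithm can improve the order of this exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
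\end{enumerate}

Section~\ref{sec:theory} introduces the optimality condition and its consequences. Section~\ref{sec:method} derives the algorithm and the line search. Section~\ref{sec:conv} contains the convergence analysis.

We write $|\cdot|$ for the Euclidean and the spectral norm, $\preceq$ for the order of symmetric matrices, and $\ch$ for the convex hull. The letter $\phi$ stands for $f$ or $F$. Our $\kappa_k$ and $W_k$ are denoted by $\bar\kappa^{k+1}$ and $\overline W{}^k_p$ in \cite{FS}.

\section{Optimization theory}\label{sec:theory}
This section recalls the classical optimality conditions and describes the stronger condition that our method attains.

\subsection{Nonsmooth optimality conditions}
Let $\partial\phi$ be the Clarke subdifferential \cite{Clarke}, and let $\partial_r\phi(x):=\ch\bigcup_{|y-x|\le r}\partial\phi(y)$ be Goldstein's enlargement \cite{Goldstein}. The map $\partial\phi$ is locally bounded and upper semicontinuous with convex compact values. Hence
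\begin{equation}\label{usc}
z_k\to\bar x,\quad r_k\to0,\quad p_k\in\partial_{r_k}\phi(z_k)\quad\Longrightarrow\quad\dist(p_k,\partial\phi(\bar x))\to0.
\end{equation}
A feasible point $\bar x$ is a \textbf{KKT point} if $0\in\partial f(\bar x)+\kappa\partial F(\bar x)$ and $\kappa F(\bar x)=0$ for some $\kappa\ge0$. It is \textbf{degenerate} if $F(\bar x)=0$ and $0\in\partial F(\bar x)$, which means that the constraint qualification of \cite[Section~2.2]{FS} fails. The \textbf{Fritz John points} are the KKT points together with the degenerate points.

\subsection{Optimality conditions without constraint qualification}
\begin{definition}\label{def:stat}
A \textbf{radius function} is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(\sigma)\le\sigma$. It is \textbf{flat} if $\rho(\sigma)=o(\sigma^N)$ as $\sigma\to0$ for every $N$, as for $\rho(\sigma)=\sigma e^{-1/\sigma}$.

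A point $\bar x$ is \textbf{$\rho$-stationary} if it is a KKT point, or if there are $g\in\partial f(\bar x)$, points $z_k\to\bar x$ with $\sigma_k:=-F(z_k)>0$, numbers $\kappa_k\to\infty$ and vectors $\hat g_k\in\partial_{\rho(\sigma_k)}F(z_k)$ such that
\begin{equation}\label{akkt}
g+\kappa_k\hat g_k\to0,\qquad\kappa_k\sigma_k\to0.
\end{equation}
It is \textbf{$0$-stationary} if the same holds with $\hat g_k\in\partial F(z_k)$.
\end{definition}

The residual in \eqref{akkt} is not divided by $\kappa_k$, so the objective never drops out of the condition. Let $S$ be the closure of $\{F<0\}$.

\begin{proposition}\label{prop:stat}
Every local minimizer of \eqref{P} that lies in $S$ is $0$-stationary. Conversely, let $\bar x$ be $\rho$-stationary.
\begin{enumerate}
\item[(a)] $\bar x$ is a Fritz John point.
\item[(b)] If $F=\max_{i\le m}F_i$, where the $F_i$ have locally Lipschitz gradients, then the CAKKT condition holds: there are $g\in\partial f(\bar x)$, feasible $z_k\to\bar x$ and $\mu_i^k\ge0$ with
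\[
g+\sum_i\mu_i^k\nabla F_i(z_k)\to0,\qquad\sum_i\mu_i^k|F_i(z_k)|\to0.
\]
\item[(c)] If $F$ is quasiconvex, then some $g\in\partial f(\bar x)$ satisfies $g^T(z-\bar x)\ge0$ for all $z\in S$. If also $f$ is convex, then $f(\bar x)\le\inf_Sf$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from the classical barrier argument \cite{FM}. Let $\bar x\in S$ minimize $f$ on the feasible part of a closed ball $U$ around $\bar x$. For $\tau>0$ let $z_\tau$ minimize $f(z)+|z-\bar x|^2-\tau\log(-F(z))$ on $U\cap\{F<0\}$. Comparison with fixed strictly feasible points near $\bar x$ gives $\limsup_{\tau\to0}(f(z_\tau)+|z_\tau-\bar x|^2)\le f(\bar x)$, so $z_\tau\to\bar x$. For small $\tau$ we get
\[
0\in\partial f(z_\tau)+2(z_\tau-\bar x)+\kappa_\tau\partial F(z_\tau),\qquad\kappa_\tau:=\tau/|F(z_\tau)|.
\]
Now pass to a subsequence on which the subgradients of $f$ converge and $\kappa_\tau$ converges in $[0,\infty]$.

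For (a)--(c) assume \eqref{akkt} and put $r_k:=\rho(\sigma_k)$. Then $F(\bar x)=0$ and $\kappa_kr_k\to0$. At a KKT point, (a) is trivial, and (b), (c) are trivial for $\kappa=0$ and otherwise follow from the same arguments with $z_k=\bar x$, $\kappa_k=\kappa$, $r_k=\sigma_k=0$.

(a) We have $\hat g_k\to0$, so $0\in\partial F(\bar x)$ by \eqref{usc}.

(b) The vector $\hat g_k$ is a convex combination of gradients $\nabla F_i(y)$ with $|y-z_k|\le r_k$ and $F_i(y)=F(y)$. For each of them, $|\nabla F_i(y)-\nabla F_i(z_k)|=O(r_k)$ and $|F_i(z_k)|\le\sigma_k+O(r_k)$. Multiply by $\kappa_k$ and collect the weights of each $i$.

(c) If $F(z)<F(y)$, then $\hat g^T(z-y)\le0$ for all $\hat g\in\partial F(y)$. Indeed, quasiconvexity gives the corresponding inequality for gradients at points near $y$, and it passes to limits and convex hulls. If $F(z)<0$, this applies for large $k$ to all $y$ with $|y-z_k|\le r_k$. Hence $\kappa_k\hat g_k^T(z-z_k)\le O(\kappa_kr_k)$, and $g^T(z-\bar x)\ge0$ in the limit.
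\end{proof}

For semialgebraic data we use standard facts from \cite{BCR} and two stratification theorems. A stratification here is a finite partition of $\R^n$ into semialgebraic $C^1$ manifolds.
\begin{itemize}
\item \emph{Projection formula} \cite{BDLS}. A locally Lipschitz semialgebraic $\phi$ has a stratification such that $\phi|_M$ is $C^1$ on each stratum $M$, and $g^Tv=\mathrm d(\phi|_M)(z)v$ for $z\in M$, $g\in\partial\phi(z)$, $v\in T_zM$. This persists under refinement.
\item \emph{Thom's condition} \cite{Loi}. For continuous semialgebraic $F$, every stratification has a refinement on whose strata $F$ is $C^1$ of constant rank, with the following property. If $z_k\in M'$, $z_k\to\bar x\in M$ and $\ker\mathrm d(F|_{M'})(z_k)\to T$, then $\ker\mathrm d(F|_M)(\bar x)\subseteq T$.
\end{itemize}
Stratifications are used in a related way in \cite{BM} to study limits of barrier paths in polynomial optimization.

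\begin{proposition}\label{prop:sa}
Let $F$ be semialgebraic. If $\rho$ is flat, then every $\rho$-stationary point is $0$-stationary. If $f$ is semialgebraic as well, then $f$ takes only finitely many values on the set of $0$-stationary points.
\end{proposition}
\begin{proof}
Assume \eqref{akkt}. Let $\alpha(r)$ be the supremum of the distance from $(z,p)$ to the graph of $\partial F$, taken over $|z-\bar x|\le1$ and $p\in\partial_rF(z)$. The function $\alpha$ is semialgebraic by the theorems of Carath\'eodory and Tarski--Seidenberg, and $\alpha(r)\to0$ as $r\to0$ by \eqref{usc}. Hence $\alpha(r)\le r^\nu$ for some $\nu>0$ and all small $r$. By flatness, for large $k$ there is a point $(z_k',\hat g_k')$ of the graph within distance $\sigma_k^2$ of $(z_k,\hat g_k)$. Then $F(z_k')=-\sigma_k+O(\sigma_k^2)$ and $\kappa_k|\hat g_k'-\hat g_k|\to0$. This proves the first claim.

For the second claim, fix a stratification that satisfies the projection formula for $f$ and $F$ and Thom's condition for $F$, and in which $\{F=0\}$ is a union of strata. Let $\bar x\in M$ be $0$-stationary. We show that some $g\in\partial f(\bar x)$ is orthogonal to $T_{\bar x}M$. At a KKT point this follows from the projection formula, since $\kappa=0$ or $F|_M=0$.

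Otherwise $F|_M=0$, and we may assume that the $z_k$ lie in one stratum $M'$ and that the kernels converge. Each $v\in T_{\bar x}M$ is then a limit of vectors $v_k\in\ker\mathrm d(F|_{M'})(z_k)$. The projection formula gives $\hat g_k^Tv_k=0$, so $g^Tv=-\lim\kappa_k\hat g_k^Tv_k=0$.

Thus $\bar x$ is a critical point of $f|_M$. A semialgebraic $C^1$ function has finitely many critical values, and there are finitely many strata.
\end{proof}

\section{Derivation of the method}\label{sec:method}
We first describe the search direction problem and the original algorithm, and show how the latter can fail. Then we state the new algorithm and its line search.

\subsection{Theoretical basics}
Fix constants $\gamma>0$, $\omega\ge1$, $0<c\le C_G$ and $0\le\hat c\le C_G$. Nothing changes if $f$ and $F$ have different pairs $(\gamma,\omega)$.

\begin{definition}
A \textbf{cut} of $\phi$ at $x$ is a triple $(a,p,G)$ together with finitely many \textbf{sample points} $y_j$, subgradients $g_j\in\partial\phi(y_j)$ and convex weights $\nu_j$ such that
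\begin{equation}\label{cut}
a\ge\gamma s^\omega,\qquad\Big|p-\sum_j\nu_jg_j\Big|\le C_Gs,\qquad\text{where }s:=\sum_j\nu_j|y_j-x|.
\end{equation}
We require $cI\preceq G\preceq C_GI$ for $\phi=f$, and $\hat cI\preceq G\preceq C_GI$ for $\phi=F$.
\end{definition}

The sample points need not be stored. By Jensen's inequality, convex combinations of cuts are cuts. Given $y$, $g\in\partial\phi(y)$ and a damped symmetric Hessian approximation $H$ with $|H|\le C_G$, put $\phi^\sharp(z):=\phi(y)+g^T(z-y)+\frac12(z-y)^TH(z-y)$. As in \cite{LV,FS}, the cut \textbf{generated at $y$} has
\begin{equation}\label{gen}
a=\max\{|\phi(x)-\phi^\sharp(x)|,\gamma|y-x|^\omega\},\qquad p=g+H(x-y)
\end{equation}
and any admissible $G$, for instance a modification of $H$. For $y=x$ we call it a \textbf{center cut}.

Let $\sigma:=-F(x)>0$ be the slack at $x$, and let $\theta\in(0,1]$. We identify cuts of $f$ and of $F$ with the functions
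\[
q(d)=-a+p^Td+\tfrac12d^TGd\qquad\text{and}\qquad\hat q(d)=-\sigma-a+p^Td+\tfrac\theta2d^TGd,
\]
respectively. For finite nonempty bundles $\mathcal B$ and $\hat{\mathcal B}$ of such cuts, the search direction solves
\begin{equation}\label{QCQP}
\min_d\ \max_{q\in\mathcal B}q(d)\quad\text{s.t.}\quad\hat q(d)\le0\ \text{ for all }\hat q\in\hat{\mathcal B}.
\end{equation}
For $\theta=1$ this is the QCQP of \cite{FS}, with $W_k$ added to the matrix of each objective cut.

Consider \eqref{QCQP} at iteration $k$. The objective is strongly convex and $d=0$ is strictly feasible. So there is a unique solution $d_k$, with optimal value $-w_k\le0$. There are also multipliers $\lambda_q\ge0$ with sum $1$ and $\mu_{\hat q}\ge0$ with sum $\kappa_k$. The \textbf{aggregate cuts} are
\[
q_k=(a_k,p_k,G_k):=\sum\lambda_qq,\qquad\hat q_k=(\hat a_k,\hat p_k,\hat G_k):=\sum(\mu_{\hat q}/\kappa_k)\hat q,
\]
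where $\hat q_k$ is any element of $\hat{\mathcal B}$ if $\kappa_k=0$.

\begin{proposition}
With $B_k:=G_k+\theta_k\kappa_k\hat G_k$ we have
\begin{equation}\label{dual}
p_k+\kappa_k\hat p_k=-B_kd_k,\qquad w_k=\tfrac12d_k^TB_kd_k+a_k+\kappa_k(\hat a_k+\sigma_k).
\end{equation}
These relations imply
\begin{align}
q_k(z)+\kappa_k\hat q_k(z)&\ge-w_k+\tfrac c2|z-d_k|^2\quad\text{for all }z,\label{growth}\\
|p_k+\kappa_k\hat p_k|^2&\le2C_G(1+\theta_k\kappa_k)w_k.\label{res}
\end{align}
\end{proposition}
\begin{proof}
The Lagrangian $q_k+\kappa_k\hat q_k$ has Hessian $B_k$ and attains its minimum $-w_k$ at $d_k$. So it equals $-w_k+\frac12(z-d_k)^TB_k(z-d_k)$, which is equivalent to \eqref{dual}. Now use $cI\preceq B_k\preceq C_G(1+\theta_k\kappa_k)I$.
\end{proof}

Let $\{W_k\}$ be bounded and uniformly positive definite. Then the \textbf{original algorithm} has the following properties, for suitable $c$ and $C_G$ and with $\hat c=0$ (see \cite[Sections~3.2, 3.3, and the first proposition of Section~4.2]{FS}).
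\begin{itemize}
\item[(O1)] It solves \eqref{QCQP} with $\theta=1$. The sample points are trial points $y_j$ with $|y_j-x_j|\le C_S$. The objective cut generated at $y_k$ belongs to the $k$th bundle.
\item[(O2)] Every cut at $x_k$, including the aggregates, has slope $\nabla\psi(x_k)$ and error $a=\max\{|\phi(x_k)-\psi(x_k)|,\gamma\bar s^\omega\}$. Here $\psi$ is a convex combination of the models $\phi_j^\sharp$, and $\bar s$ is the same combination of the numbers $|y_j-x_j|+\sum_{i=j}^{k-1}|x_{i+1}-x_i|$. A cut passed to the next iteration keeps its weights. The aggregate errors are thus at most the averaged errors used above, and $w_k$ is defined by \eqref{dual}. Hence \eqref{dual}--\eqref{res} hold, and the optimal value of \eqref{QCQP} is at most $-w_k$.
\item[(O3)] We have $x_{k+1}=x_k+t_kd_k$ with $t_k\in[0,1]$ and $f(x_{k+1})\le f(x_k)+m_Lt_kv_k$, where $v_k:=-w_k-\frac12d_k^TW_kd_k$. The step is serious if $t_k\ge t_0^k$. The line search resets $t_0^k$ to $\hat t_0t$ whenever it meets a $t$ with $F(x_k+td_k)\ge0$.
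\item[(O4)] After more than a fixed number $i_l+i_m$ of consecutive nonserious steps, the following holds until the next serious step. All objective cuts carry one fixed matrix $W+\bar G$ with $W_k=W$ and $\bar G\succ0$, and all constraint cuts carry one fixed matrix. The aggregates are passed on. The objective cut generated at $y_{k+1}$ satisfies $-a+p^Td_k\ge m_Rv_k-\frac{m_f}2d_k^T\bar Gd_k$.
\end{itemize}
Here $0<m_L<m_R<1$ and $m_f\in[0,1]$. We follow two conventions on which the analysis in \cite{FS} also relies. If $\kappa_k=0$, no aggregate constraint is imposed at iteration $k+1$. The matrix $\bar G$ in the test of (O4) is the one used in the next QCQP, which is immaterial for $m_f=0$.

The next two examples use the admissible parameters $i_l=0$, $\hat t_0\le\frac12$, interpolation by bisection, and a bundle reset after every serious step ($i_r=0$ and $J_k=\{k\}$ in \cite{FS}). The positive definite modifications of the Hessians are $W_k=\bar G=\frac12I$ for the objective and $I$ for the constraint. If $g$ and $\hat g$ are the subgradients at $x$, then \eqref{QCQP} projects $-g$ onto a ball with center $-\hat g$. This gives
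\begin{equation}\label{ball}
d=-\frac{g+\kappa\hat g}{1+\kappa},\qquad1+\kappa=\max\Big\{1,\frac{|\hat g-g|}{\sqrt{|\hat g|^2+2\sigma}}\Big\}.
\end{equation}
For linear $f$ the descent test always holds. The line search then halves $t$, starting from $1$, until $F(x+td)<0$, and the step is serious. Replacing $F$ by $\max\{F,|x|-10\}$ makes both feasible sets compact without affecting the runs.

\begin{example}[(H3) cannot be dropped]\label{ex:jam}
For $x=(\xi_1,\xi_2,\xi_3)$ let $f=\xi_2+\xi_3$, $F=|\xi_1|-\xi_2$ and $x_1=(0,\frac1{10},0)$. Consider an iterate with $\xi_2\le\frac1{10}$. By symmetry, let $\xi_1\ge0$ and $\hat g=(1,-1,0)$. Then \eqref{ball} gives $1+\kappa=\sqrt{3/(1+\sigma)}$, so $\frac12<\kappa<\frac34$. With $\tau:=t/(1+\kappa)$ we have $td=-\tau(\kappa,1-\kappa,1)$ and
\[
F(x+td)=\max\{\xi_1-\xi_2-(2\kappa-1)\tau,\ \tau-\xi_1-\xi_2\}.
\]
Thus $t=1$ is infeasible, and the accepted step has $\tau\ge\xi_2/2$. It reduces $\xi_2$ by at least $\tau/4\ge\xi_2/8$, and it reduces $\xi_3$ by $\tau$. Therefore $x_k$ converges to a point $(0,0,\bar\xi_3)$ with $\bar\xi_3\ge-\frac25$, and $\kappa_k\to\sqrt3-1$. All assumptions of \cite{FS} except (H3) hold, but the limit is not even a Fritz John point.
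\end{example}

\begin{example}[A spurious Fritz John point]\label{ex:FJ}
Let $f=-\xi_1+\xi_2$, $F=\xi_1^3$ and $x_1=(-\frac1{100},0)$. For $s:=-\xi_1\in(0,\frac1{100}]$, formula \eqref{ball} gives
\[
\tau:=\frac1{1+\kappa}\in\big[\tfrac12s^{3/2},2s^{3/2}\big],\qquad d=\tau(1-3\kappa s^2,-1),\qquad3\kappa s^2\le\tfrac35.
\]
Since $\tau<s$, all steps are full steps, and (H3) holds. Each step reduces $s$ by at least $\frac25\tau$ and $\xi_2$ by $\tau$. Hence $x_k$ converges to a point $(0,\bar\xi_2)$ with $\bar\xi_2\ge-\frac1{40}$, and $w_k\le\sqrt2|d_k|\to0$. The limit is a Fritz John point, although $f$ decreases along the boundary of the feasible half-plane. It is not $\rho$-stationary, because all nearby gradients of $F$ are multiples of $(1,0)$.
\end{example}

In Example~\ref{ex:jam} the slack vanishes while the step sizes are summable. We will exclude this by tying the relative loss of slack to the step size. In Example~\ref{ex:FJ} the term $\kappa_k\hat G_k$ in $B_k$ hides a large residual. We will exclude this by damping and localizing the constraint cuts when $\kappa_k$ is large.

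\subsection{Presentation of the algorithm}
\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\setcounter{enumi}{-1}
\item\emph{Initialization:} Choose $x_1$ with $F(x_1)<0$, a tolerance $\eps\ge0$, numbers $0<m_L<m_R<1$, a bound $\Lambda\in(0,\infty]$, a radius function $\rho$, and a nonincreasing function $K:(0,\infty)\to[4,\infty)$. Start with $k=1$ in \emph{standard mode}, with one center cut in each bundle.
\item\emph{Search direction:} Solve \eqref{QCQP} at $x_k$, with $\theta_k=1$ in standard mode and $\theta_k=\min\{1,\sigma_k\}$ in \emph{local mode}. Form the aggregate cuts.
\item\emph{Safeguard:} If the mode is standard and $\kappa_k>\Lambda$, \emph{switch} to local mode, replace $\hat{\mathcal B}$ by a center cut of $F$, set $x_{k+1}=x_k$ and go to step 6.
\item\emph{Termination criterion:} If $w_k\le\eps$, stop.
\item\emph{Line search:} Run Algorithm~\ref{ls}.
\item\emph{Update:} After a serious step set $x_{k+1}=x_k+t_kd_k$, return to standard mode, and choose any bundles of cuts at $x_{k+1}$. After a null step set $x_{k+1}=x_k$, keep the mode, and choose bundles that contain $q_k$, $\hat q_k$ and the new cut.
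\item\emph{Loop:} Increase $k$ by one and go to step 1.
\end{enumerate}
The choice in step 5 is subject to three rules. The bundle $\mathcal B$ contains a center cut. All sample points are iterates or points visited by a line search. In local mode, the sample points of all constraint cuts lie within distance $\rho(\sigma_k)$ of $x_k$.
\end{algorithm}

Five cuts suffice. Old cuts may be carried to a new iterate as in (O2). Unlike in (O4), every new cut may bring its own matrix, however many null steps have been made. We set $t_k=0$ for null steps and switches.

\subsection{Presentation of the line search}
We omit the index $k$. The line search uses a procedure $\textsc{Slope}(\phi,t,b,\beta)$, which is called only if $\phi(x+td)-\phi(x)>bt$ and $\beta>0$. It returns a point $y$ and $g\in\partial\phi(y)$ with
\begin{equation}\label{slope}
|y-x|\le2t|d|,\qquad g^Td\ge b-\beta.
\end{equation}

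\begin{algorithm}[Line search]\label{ls}
Put $K:=K(w)$ and $\chi:=\sigma+\frac12\theta\hat c|d|^2$. For $t=1,\frac12,\frac14,\dots$ test the conditions
\begin{align}
f(x+td)&\le f(x)-m_Ltw,\label{armijo}\\
F(x+td)&\le F(x)/(1+Kt).\label{slack}
\end{align}
\begin{enumerate}
\item If both hold, return a \emph{serious step} with $t_k=t$.
\item If \eqref{armijo} fails, call $\textsc{Slope}(f,t,-m_Lw,\frac12(m_R-m_L)w)$ and generate a cut $q_+$ from $(y,g)$. If $q_+(d)\ge-m_Rw$, return a \emph{null step} with this cut.
\item If only \eqref{slack} fails, call $\textsc{Slope}(F,t,K\sigma/(1+Kt),\chi/4)$ and generate a cut $\hat q_+$ from $(y,g)$. If $\hat q_+(d)\ge\chi/2$ and, in local mode, also $|y-x|\le\rho(\sigma)$, return a \emph{null step} with this cut.
\end{enumerate}
\textsc{Slope} visits points $y$ by one of the following rules until $g^Td\ge b-\beta$.
\begin{itemize}
\item[(D)] Start with $[l,u]=[0,t]$ and visit $y=x+ud$. After a failure let $\tau=(l+u)/2$. Set $u=\tau$ if $\phi(x+\tau d)-\phi(x)>b\tau$ and $l=\tau$ otherwise, and repeat.
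\item[(R)] In the $i$th trial visit $y=x+\tau d+(t|d|/i)\xi$, with fresh independent $\tau$ and $\xi$ that are uniform on $[0,t]$ and on the unit ball.
\end{itemize}
\end{algorithm}

\begin{remark}
Rule (D) is the classical bisection for semismooth functions \cite{M77,Kiwiel}. Rule (R) adapts the random sampling of \cite{Zhang,Davis} to an unknown Lipschitz constant. Condition \eqref{slack} is related to the fraction-to-the-boundary rule of interior point methods \cite{NW} and to the control barrier conditions behind \cite{WF}. Here it has two effects. If it holds, $\log(1/\sigma)$ grows by at most $Kt$. If it fails for small $t$, a nearby subgradient cuts off $d$ by a definite margin.
\end{remark}

\section{Convergence}\label{sec:conv}
We analyze the line search, then global convergence, and finally complexity. For Algorithm~\ref{alg} we make the following assumption throughout.

\begin{assumption}\label{ass}
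One of the following holds.
\begin{enumerate}
\item Rule (D) is used, and $f$ and $F$ are weakly upper semismooth in the sense of \cite{FS}. That is, $\limsup_ig_i^Td\ge\liminf_i(\phi(z+t_id)-\phi(z))/t_i$ whenever $t_i\searrow0$ and $g_i\in\partial\phi(z+t_id)$.
\item Rule (R) is used, and the subgradient returned by the oracle equals the gradient at almost every point.
\end{enumerate}
\end{assumption}

By Rademacher's theorem, the second case puts no restriction on the locally Lipschitz functions $f$ and $F$. In that case all assertions about runs hold with probability one.

Let $X$ be a compact set containing the iterates under consideration, and let $L_0$ bound $\partial f$ on $X$. The center cut $(0,g,G)\in\mathcal B$ gives $g^Td_k+\frac c2|d_k|^2\le-w_k\le0$, so $|d_k|\le2L_0/c$. Hence all sample points lie within distance $4L_0/c$ of $X$. Let $L>0$ be a Lipschitz constant of $f$ and $F$ on a neighborhood of all points within that distance. Then
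\begin{equation}\label{bounds}
|d_k|\le D:=2L/c,\qquad w_k\le\bar w:=L^2/(2c),\qquad w_k\le L|d_k|.
\end{equation}
Put $\Delta:=f(x_1)-\min_Xf$. Unless stated otherwise, $C$ denotes varying positive constants that depend only on $L,\Delta,\gamma,\omega,c,\hat c,C_G,m_L,m_R$.

\subsection{Convergence of the line search}
\begin{lemma}[Finding a slope]\label{lem:slope}
Every call of \textsc{Slope} terminates with \eqref{slope}. For rule (R), the expected number of trials is at most $1+8L|d|/\beta$.
\end{lemma}
\begin{proof}
Both rules respect the bound on $|y-x|$. Suppose that (D) does not terminate, and put $h(\tau):=\phi(x+\tau d)-\phi(x)-b\tau$. The intervals $[l_i,u_i]$ satisfy $h(l_i)\le0<h(u_i)$ and shrink to a point $\tau^*$ with $h(\tau^*)=0$. So $u_i>\tau^*$ and $\phi(x+u_id)-\phi(x+\tau^*d)>b(u_i-\tau^*)$. Semismoothness at $x+\tau^*d$ gives $\limsup_ig_i^Td\ge b$, a contradiction.

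For (R), let $Z:=g^Td$ in trial $i\ge4L|d|/\beta$, and let $r:=t|d|/i$. Fubini's theorem and absolute continuity along segments give
\[
\mathbb EZ=t^{-1}\,\mathbb E\big[\phi(x+r\xi+td)-\phi(x+r\xi)\big]\ge b-2Lr/t\ge b-\beta/2.
\]
Let $P$ be the probability that $Z\ge b-\beta$. Since $|Z|\le L|d|$, either $P=1$ or $b-\beta>-L|d|$. In the latter case $\beta/2\le\mathbb E(Z-b+\beta)\le2L|d|P$. So each such trial succeeds with probability at least $\min\{1,\beta/(4L|d|)\}$, which gives the bound.
\end{proof}

\begin{proposition}\label{prop:ls}
Put $\eta_k:=\min\{w_k,\chi_k\}$ in standard mode and $\eta_k:=\min\{w_k,\rho(\sigma_k)\}$ in local mode. The line search terminates, and every step size that it tests satisfies
\begin{equation}\label{tlow}
t\ge C^{-1}\min\{1,\eta_k/|d_k|\}.
\end{equation}
If it returns a null step, then
\begin{equation}\label{null}
w_{k+1}\le w_k-\eta_k^2/C.
\end{equation}
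\end{proposition}
\begin{proof}
The line search is entered with $w>0$, so $d\ne0$ by \eqref{bounds}. In both modes $\eta\le\min\{w,\chi\}$. By \eqref{gen}, \eqref{slope} and \eqref{bounds}, a cut generated at step size $t$ satisfies
\[
a+|p-g|\,|d|\le C|y-x|\le2Ct|d|.
\]
In case 2 of the line search we therefore have
\[
q_+(d)\ge-m_Lw-\tfrac12(m_R-m_L)w-2Ct|d|.
\]
In case 3 with $t\le\frac14$ we have $K/(1+Kt)\ge2$, and hence
\[
\hat q_+(d)\ge-\sigma+2\sigma-\tfrac14\chi-2Ct|d|+\tfrac12\theta\hat c|d|^2=\tfrac34\chi-2Ct|d|.
\]
So the search returns as soon as $t\le\frac14$, $2Ct|d|\le\min\{\frac12(m_R-m_L)w,\frac14\chi\}$ and, in local mode, $2t|d|\le\rho(\sigma)$. Since $t$ is halved each time, \eqref{tlow} follows.

After a null step, $x$ and $\theta$ are unchanged and both aggregates are in the bundles. Thus $q_k(d_{k+1})\le-w_{k+1}$ and $\hat q_k(d_{k+1})\le0$, and \eqref{growth} gives
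\begin{equation}\label{gain}
w_k-w_{k+1}\ge\tfrac c2|d_{k+1}-d_k|^2.
\end{equation}
The new cut is $C$-Lipschitz on $\{|z|\le D\}$. For a constraint cut we get
\[
\chi_k/2\le\hat q_+(d_k)-\hat q_+(d_{k+1})\le C|d_{k+1}-d_k|.
\]
For an objective cut we get $-w_{k+1}\ge q_+(d_{k+1})\ge-m_Rw_k-C|d_{k+1}-d_k|$. Together with \eqref{gain} and $w_k\le\bar w$, this yields
\[
(1-m_R)w_k\le w_k-w_{k+1}+C|d_{k+1}-d_k|\le C\sqrt{w_k-w_{k+1}}.
\]
In both cases \eqref{null} follows.
\end{proof}

\subsection{Global convergence}
The first two lemmas apply to both algorithms. They adapt standard arguments for bundle methods \cite{Kiwiel,LV} to multipliers that may be unbounded. The third lemma replaces (H1)--(H3) for Algorithm~\ref{alg}.

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $x_k\to\bar x$ be strictly feasible points with cuts that satisfy \eqref{dual}. Let all sample points lie in a bounded set, and let $\{w_k\}$ be bounded.
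\begin{enumerate}
\item[(a)] If $w_k\to0$, then $\dist(p_k,\partial f(\bar x))\to0$.
\item[(b)] If $w_k\to0$ and $\{\kappa_k\}$ is bounded, then $\bar x$ is a KKT point.
\item[(c)] If $\kappa_k\to\infty$, then $\bar x$ is degenerate.
\end{enumerate}
\end{lemma}
\begin{proof}
The slopes $p_k$ and $\hat p_k$ are bounded by \eqref{cut}. In a cut of $\phi$ at $x$, the sample points farther than $\sqrt s$ from $x$ have total weight at most $\sqrt s$. So $\dist(p,\partial_{\sqrt s}\phi(x))=O(\sqrt s)$ as $s\to0$. By \eqref{usc} and $a\ge\gamma s^\omega$, the slopes approach $\partial\phi(\bar x)$ whenever the errors tend to zero. Since $a_k\le w_k$, this proves (a).

For (b), pass to a subsequence with $(p_k,\hat p_k,\kappa_k)\to(g,\hat g,\kappa)$. Then $g\in\partial f(\bar x)$, and \eqref{res} and \eqref{dual} give $g+\kappa\hat g=0$ and $\kappa F(\bar x)=0$. If $\kappa>0$, then $\hat a_k\to0$, so $\hat g\in\partial F(\bar x)$.

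For (c), \eqref{dual} gives $\hat a_k+\sigma_k\le w_k/\kappa_k\to0$, and \eqref{res} gives $|\hat p_k|=O(\kappa_k^{-1/2})$. Hence $F(\bar x)=0$ and $0\in\partial F(\bar x)$.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Let $x_{k+1}=x_k+t_kd_k$ and $f(x_{k+1})\le f(x_k)-m_Lt_kw_k$, where $t_k,w_k\ge0$ and $|d_k|\le D$. Let $\bar x$ be an accumulation point, and let the index set $J$ contain all $k$ with $t_k>0$. Then one of the following holds.
\begin{enumerate}
\item[(a)] Along a subsequence in $J$ we have $x_k\to\bar x$ and $w_k\to0$.
\item[(b)] We have $x_k\to\bar x$ and $\sum_kt_k<\infty$, and there is $\delta>0$ with $w_k\ge\delta$ for all large $k\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) fails, there is $\delta>0$ such that $w_k\ge\delta$ for all large $k\in J$ with $|x_k-\bar x|\le\delta$. Since $f(x_k)\searrow f(\bar x)$, we can choose a large $j$ with
\[
|x_j-\bar x|+D\,\frac{f(x_j)-f(\bar x)}{m_L\delta}\le\delta.
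\]
If $x_j,\dots,x_k$ lie within distance $\delta$ of $\bar x$, then $\sum_{i=j}^kt_i\le(f(x_j)-f(\bar x))/(m_L\delta)$, so $x_{k+1}$ lies there too. Induction gives (b).
\end{proof}

\begin{lemma}[Counting iterations]\label{lem:count}
Let $\delta>0$. Consider consecutive nonterminal iterations of Algorithm~\ref{alg}, beginning with iteration $j$, in which every line search is entered with $w_k\ge\delta$. Their number is at most $C\eta_*^{-4}$, where
\[
\eta_*:=\min\Big\{1,\ \delta,\ \rho\big(\sigma_je^{-K(\delta)\Delta/(m_L\delta)}\big)\Big\}.
\]
\end{lemma}
\begin{proof}
By \eqref{armijo}, the step sizes in these iterations sum to at most $\Delta/(m_L\delta)$. By \eqref{slack}, $\sigma_{k+1}\ge\sigma_ke^{-K(\delta)t_k}$. So the slack stays at least $\sigma_je^{-K(\delta)\Delta/(m_L\delta)}$. Since $\rho(\sigma_k)\le\sigma_k\le\chi_k$, every line search has $\eta_k\ge\eta_*$.

By \eqref{tlow}, serious steps have $t_k\ge\eta_*/C$, so there are at most $C\eta_*^{-2}$ of them. At most one switch occurs at each iterate. By \eqref{null} and $0\le w_k\le\bar w$, an uninterrupted sequence of null steps has length at most $C\eta_*^{-2}$. Multiplying the two bounds gives the claim.
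\end{proof}

We first treat the unchanged algorithm. The following theorem contains the main theorem of \cite{FS}.

\begin{theorem}\label{thm:orig}
Let the original algorithm with $\eps=0$ generate an infinite bounded sequence $\{x_k\}$. Let $\{W_k\}$ be bounded and uniformly positive definite, and let \textnormal{(H3)} hold. Then every accumulation point $\bar x$ is a KKT point, unless $\bar x$ is degenerate and $\kappa_k\to\infty$ along a subsequence converging to $\bar x$. If no accumulation point is degenerate, then \textnormal{(H1)} holds.
\end{theorem}
\begin{proof}
In this proof the constants may depend on the run. By (O1), the sample points are bounded, and so are the data $(a,p)$ of the objective cuts generated at $y_k$. From $-a+p^Td_k+\frac c2|d_k|^2\le-w_k\le0$ we see that $\{d_k\}$ and $\{w_k\}$ are bounded. If $\kappa_k\to\infty$ along a subsequence converging to $\bar x$, then $\bar x$ is degenerate by Lemma~\ref{lem:limit}(c). This also proves the last assertion.

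Suppose there is no such subsequence. By (O3), Lemma~\ref{lem:trap} applies with $J=\mathbb N$. In its case (a), $\bar x$ is a KKT point by Lemma~\ref{lem:limit}(b). It remains to exclude case (b). In that case $\{\kappa_k\}$ is bounded and $t_k\to0$. By (H3) there are only finitely many serious steps, so (O4) applies for all large $k$.

The path of the iterates has finite length, so the numbers $\bar s$ in (O2) are bounded. The models $\psi$ and their gradients are uniformly Lipschitz on a ball containing the iterates. Hence moving an aggregate from $x_k$ to $x_{k+1}$ changes its value at $d_{k+1}$ by at most $Ct_k$. With \eqref{growth} we obtain
\[
-w_{k+1}\ge q_k(d_{k+1})+\kappa_k\hat q_k(d_{k+1})-Ct_k\ge-w_k+\tfrac c2|d_{k+1}-d_k|^2-Ct_k.
\]
Summing over $k$ shows that $d_{k+1}-d_k\to0$. By (O4), the new objective cut $q_+$ satisfies
\[
q_+(d_k)\ge m_Rv_k+\tfrac12d_k^TWd_k\ge-m_Rw_k,
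\]
whereas $q_+(d_{k+1})\le-w_{k+1}$. Thus $w_{k+1}\le m_Rw_k+C|d_{k+1}-d_k|$. Since $m_R<1$, it follows that $w_k\to0$, which contradicts case (b).
\end{proof}

Examples~\ref{ex:jam} and~\ref{ex:FJ} show that neither (H3) nor the exceptional case can be removed from Theorem~\ref{thm:orig}. We now come to the main result.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg} be run with $\Lambda<\infty$ under Assumption~\ref{ass}. Let the iterates be bounded, as is the case if $\{x:F(x)\le0,\ f(x)\le f(x_1)\}$ is bounded.
\begin{enumerate}
\item[(a)] If $\eps>0$, the algorithm stops after finitely many iterations.
\item[(b)] If $\eps=0$, then either the algorithm stops at a KKT point, or every accumulation point $\bar x$ of $\{x_k\}$ is $\rho$-stationary. The point $\bar x$ is a KKT point if it is not degenerate, and also if $\{\kappa_k\}$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
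All line searches terminate by Proposition~\ref{prop:ls}. Part (a) is Lemma~\ref{lem:count} with $\delta=\eps$.

Let $\eps=0$. If the algorithm stops, then $w_k=0$, and Lemma~\ref{lem:limit}(b) applies to a constant sequence. Otherwise apply Lemma~\ref{lem:trap}, where $J$ is the set of iterations with a line search. Its case (b) contradicts Lemma~\ref{lem:count}. So $x_k\to\bar x$ and $w_k\to0$ along a subsequence in $J$. If $\kappa_k$ is bounded along a further subsequence, then $\bar x$ is a KKT point by Lemma~\ref{lem:limit}(b).

In the remaining case $\kappa_k\to\infty$ along the subsequence. Eventually $\kappa_k>\Lambda$. As these iterations are not switches, they are in local mode, and so
\[
\theta_k\kappa_k\le\kappa_k\sigma_k\le w_k\to0.
\]
By \eqref{res}, $p_k+\kappa_k\hat p_k\to0$. By Lemma~\ref{lem:limit}(a), we may assume $p_k\to g\in\partial f(\bar x)$. The sample points of $\hat q_k$ lie within distance $\rho(\sigma_k)$ of $x_k$. Hence \eqref{cut} provides $\hat g_k\in\partial_{\rho(\sigma_k)}F(x_k)$ with
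\[
\kappa_k|\hat p_k-\hat g_k|\le C_G\kappa_k\rho(\sigma_k)\le C_Gw_k\to0.
\]
This proves \eqref{akkt} with $z_k=x_k$. The assertion on nondegenerate points follows from Proposition~\ref{prop:stat}(a).
\end{proof}

\begin{corollary}
Consider an infinite run as in Theorem~\ref{thm:main}(b). No constraint qualification is assumed.
\begin{enumerate}
\item[(a)] If $F$ is a finite maximum of functions with locally Lipschitz gradients, every accumulation point satisfies the CAKKT condition.
\item[(b)] If $f$ is convex and $F$ is quasiconvex, then $f(x_k)\to\inf\{f(x):F(x)<0\}$.
\item[(c)] If $f$ and $F$ are semialgebraic and $\rho$ is flat, every accumulation point is $0$-stationary, and $\lim f(x_k)$ belongs to a finite set that depends only on $f$ and $F$.
\end{enumerate}
\end{corollary}
\begin{proof}
Accumulation points $\bar x$ lie in $S$, and $f(x_k)\searrow f(\bar x)$. Apply Propositions~\ref{prop:stat} and~\ref{prop:sa}.
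\end{proof}

\begin{remark}
None of these conclusions follows from the Fritz John condition. The problem of Example~\ref{ex:FJ} satisfies the hypotheses of all three parts, and every point of the line $\xi_1=0$ is a Fritz John point.

For $\Lambda=\infty$ the safeguard is off, and every subproblem is a QCQP of the form used in \cite{FS}. Theorem~\ref{thm:main} then holds with ``a Fritz John point'' in place of ``$\rho$-stationary''. Only the last paragraph of the proof changes, where one uses Lemma~\ref{lem:limit}(c).
\end{remark}

\subsection{Complexity}
By \eqref{res}, the number $w_k$ measures the residual on a scale that may depend on $\kappa_k$. Its unscaled counterpart at a feasible point $x$ is the \textbf{KKT error}
\[
E(x):=\inf\Big\{\Big|\sum_j\lambda_jg_j+\sum_j\mu_j\hat g_j\Big|^2+\sum_j\lambda_j|y_j-x|+\sum_j\mu_j\big(|y_j-x|+|F(x)|\big)\Big\}.
\]
The infimum is over finite families with $g_j\in\partial f(y_j)$, $\hat g_j\in\partial F(y_j)$, $\lambda_j,\mu_j\ge0$ and $\sum_j\lambda_j=1$.

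\begin{theorem}\label{thm:upper}
Let $X=\{x:F(x)\le0,\ f(x)\le f(x_1)\}$ be bounded, and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $X$ contains no degenerate point, there is $\Lambda_0<\infty$, independent of $\eps$, such that Algorithm~\ref{alg} never switches when $\Lambda\ge\Lambda_0$.
\item[(b)] If $\hat c>0$ and no switch occurs, for instance if $\Lambda=\infty$, the algorithm stops within $C\eps^{-5}$ iterations.
\item[(c)] Let $\Lambda<\infty$, $\omega=1$ and $\rho(\sigma)=\sigma$, and let $K$ be constant. Then the algorithm stops within $e^{C/\eps}$ iterations at a strictly feasible point $x$ with $E(x)\le C\eps$. For rule (R), the expected number of oracle calls is also at most $e^{C/\eps}$. Here $C$ depends in addition on $\Lambda$, $K$ and a lower bound for $\sigma_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Otherwise we could pick iterations, from different runs, whose multipliers tend to infinity and whose iterates converge in $X$. The bounds \eqref{bounds} and the bound on the sample points are common to all runs. So the limit would be degenerate by Lemma~\ref{lem:limit}(c).

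(b) In every line search, $w_k>\eps$, $\chi_k\ge\frac12\hat c|d_k|^2$ and $w_k/L\le|d_k|\le D$. Hence $\eta_k/|d_k|\ge w_k/C$ and $\eta_k\ge w_k^2/C$. By \eqref{tlow}, a serious step reduces $f$ by at least $\eps^2/C$, so there are at most $C\eps^{-2}$ serious steps. By \eqref{null}, a null step gives $w_{k+1}\le w_k-w_k^4/C$, and so $w_{k+1}^{-3}\ge w_k^{-3}+3/C$ unless $w_{k+1}=0$. Thus at most $C\eps^{-3}$ null steps occur in a row.

(c) Apply Lemma~\ref{lem:count} with $j=1$ and $\delta=\eps$, where $\eta_*\ge e^{-C/\eps}$. By \eqref{tlow}, a line search tests at most $C/\eta_*$ step sizes. By Lemma~\ref{lem:slope}, each of them costs at most $C/\eta_*$ oracle calls in conditional expectation. This gives both counts.

At termination, $\theta_k\kappa_k\le\max\{\Lambda,1\}$. Insert the sample points of the two aggregates into the definition of $E$, with the weights of $\hat q_k$ multiplied by $\kappa_k$. By \eqref{cut} and \eqref{dual}, the last two sums are at most $(1+1/\gamma)w_k$ together, and the vector in the first term differs from $p_k+\kappa_k\hat p_k$ by at most $C_Gw_k/\gamma$. Now \eqref{res} gives $E(x_k)\le C\eps$.
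\end{proof}

Under a uniform constraint qualification, the first order method of \cite{GJ} has a better polynomial bound than (b). Without one, the exponential bound in (c) is unavoidable. To show this we hide a path from the algorithm, a familiar device in lower bounds for local minimization (cf.\ \cite{Vavasis}). The oracle may reveal the germs of $f$ and $F$ at each query point, and the output counts as a query.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le10^{-3}$ and $N:=\lfloor e^{1/(120\eps)}\rfloor$. For every randomized algorithm there are $4$-Lipschitz, piecewise $C^1$ functions $f,F$ on $\R^2$ with the following properties. The point $x_1=(-1,0)$ has $F(x_1)\le-\frac12$, and the set $X$ of Theorem~\ref{thm:upper} lies in $[-1,7]\times[-1,1]$. With probability at least $\frac12$, none of the first $N$ queries is a feasible point with $E(x)\le\eps$.
\end{theorem}
\begin{proof}
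\emph{The instances.} Put $\ell:=40\eps$. Let $h(u):=\ell^2e^{-u/\ell}$ for $u\ge0$ and $h(u):=\ell^2-\ell u+u^2/2$ on $[-1,0]$, and continue $h$ along its tangent for $u\le-1$. Then $-2\le h'<0$, the derivative $h'$ is $1$-Lipschitz, and $h\ge\ell|h'|$.

Let $\psi(s):=3s^2-2s^3$ on $[0,1]$, continued by $0$ to the left and by $1$ to the right. With $u_i:=1+i/N$ and independent $\xi_i$ uniform on $[0,1]$, put
\[
\zeta(u):=\frac1{6N^2}\sum_{i=1}^N\xi_i\,\psi\big(N(u-u_{i-1})\big).
\]
Then $|\zeta'|\le1$, and $\zeta'$ is $1$-Lipschitz. For $x=(u,z)$ define
\[
f:=|u-3|,\qquad F_\pm:=\pm(z-\zeta(u))-h(u),\qquad F:=\min\{\max\{F_+,F_-\},h(1)\}.
\]
The functions $F_\pm$ are $4$-Lipschitz with $2$-Lipschitz gradients. The claims about $x_1$ and $X$ follow from $\frac12\le h(-1)\le\frac35$, $\zeta(-1)=0$ and $|\zeta|\le\frac16$.

\emph{Feasible points with $u\le2$ have $E(x)>\eps$.} Suppose that a family in the definition of $E(x)$ has value at most $2\eps$. Subgradients of $f$ other than $(-1,0)$ occur only at distance at least $1$ from $x$. So $\sum_j\lambda_jg_j$ is within $4\eps$ of $(-1,0)$.

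Each $\hat g_j$ is a convex combination of $0$ and those $\nabla F_\pm(y_j)$ for which $F_\pm(y_j)=F(y_j)$. For these, $|F_\pm(x)|\le|F(x)|+8|y_j-x|$. Moving the gradients to $x$ and collecting weights gives $\mu_\pm\ge0$ with
\begin{gather*}
|(-1,0)+\mu_+\nabla F_+(x)+\mu_-\nabla F_-(x)|\le\sqrt{2\eps}+8\eps\le\tfrac18,\\
\mu_+|F_+(x)|+\mu_-|F_-(x)|\le16\eps.
\end{gather*}
Put $\mu:=\mu_++\mu_-$. The two components of the first estimate give $|\mu_+-\mu_-|\le\frac18$ and $\mu|h'(u)|\ge\frac34$. Hence $\mu\ge\frac38$ and $\mu_\pm\ge\mu/3$. Since $|F_+(x)|+|F_-(x)|=2h(u)$, we get
\[
16\eps\ge\tfrac23\mu h(u)\ge\tfrac23\ell\mu|h'(u)|\ge\ell/2=20\eps,
\]
a contradiction.

\emph{Feasible points with $u>2$ are hard to find.} Simulate the algorithm as follows. Answer its $i$th query $(u,z)$ for $F$ truthfully if $u<u_i$, and with the constant germ $h(1)$ otherwise. Given the query, this answer depends only on $\xi_1,\dots,\xi_i$. So the $i$th simulated query depends only on $\xi_1,\dots,\xi_{i-1}$ and the random choices of the algorithm.

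If $u\ge u_i$, the answer is correct and the query is infeasible, unless $|z-\zeta(u)|\le2h(1)$. For such $u$, the value $\zeta(u)$ is $\xi_i/(6N^2)$ plus terms that do not involve $\xi_i$. The exception therefore has probability at most $24N^2h(1)$. Since $24N^3h(1)\le24\ell^2<\frac12$, with probability at least $\frac12$ no exception occurs in $N$ queries. In that event the simulation is the true run, and every feasible query has $u<2$. Averaging over $\xi$ yields a fixed instance with the same property.
\end{proof}

\section{Conclusion}
Of the three assumptions that Fendl and Schichl make on the run of their algorithm, one is superfluous, one follows from the constraint qualification, and one cannot be dropped. All three become unnecessary once the line search ties the loss of slack to the step size and the constraint model is localized when the multiplier is large. The resulting feasible descent method still solves one convex QCQP per iteration. Its accumulation points satisfy an asymptotic KKT condition that remains informative at degenerate points. We have not studied its local rate of convergence or its numerical performance.

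\end{document}
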